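\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Implicit Penalisation and Limit Laws for Panel Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the large-$T$ distribution of the unsmoothed fixed-effects
quantile regression estimator in serially dependent panels, without assuming
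that the errors of different periods have a joint density. Estimating the
individual effects is equivalent to adding an explicit convex penalty of order
$T^{-1}$ to the criterion. The linear part of the penalty is the familiar
incidental parameter bias, and the rest is generated by tied or nearly tied
errors. The estimator is therefore asymptotically a proximal map of a Gaussian
vector. We give a necessary and sufficient condition for the usual normal
limit. For a scalar slope, the closure of the set of all limit laws consists
exactly of the monotone contractions of a normal law. When outcomes are sticky,
the estimator acts as a lasso: it returns exactly zero for slopes in a zone of
width $T^{-1}$, however large the cross-section, and the split-panel jackknife
fails. A jackknife over widely interleaved sub-panels restores valid inference.
The main tool is a local limit theorem for counts of dependent errors, in which
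a positive fraction of untied observations takes the place of a joint density.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fixed-effects quantile regression (FEQR), introduced by Koenker (2004), is the
standard way to estimate distributional effects from a panel of $n$ individuals
observed for $T$ periods. It fits one intercept per individual and so meets the
incidental parameter problem of Neyman and Scott (1948). For smooth models,
large-$T$ theory describes that problem in one way: the estimator remains
normal, and its centre moves by a term of order $T^{-1}$ (Hahn and Newey, 2004;
Hahn and Kuersteiner, 2011). The usual corrections of the estimator, including
the split-panel jackknife of Dhaene and Jochmans (2015), are designed to undo
such a shift.

For FEQR, the same description was reached in stages. Kato, Galvao and
Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020) obtained centred normal
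limits under conditions that force $n/T\to0$, and Galvao and Kato (2016)
computed the bias of a smoothed estimator. Arellano, Higgins and Weidner (2026)
and Chiang and Wu (2026) then found the bias of the original estimator, and
Chiang, Galvao, Wei and Wu (2026) added time effects. Of these three papers,
only Chiang and Wu (2026) allow serial dependence. They require each error to
have a smooth density given any finite set of other periods, and they assume a
local limit property for counts of errors. They also construct a median
regression, with independent symmetric regressors and a flat error density, in
which tied errors produce a limit with an atom. This leaves open what the
estimator does in general. The question has economic content, because outcomes
such as prices often stay unchanged from one period to the next (Bils and
Klenow, 2004). Under the hypothesis of no effect, the errors of such a panel are
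tied.

In this paper, we answer the question for stationary panels with geometrically
decaying dependence. Our contributions are threefold. First, we show that the
incidental parameter problem is in general a \emph{convex penalty}, of which a
bias is the linear special case (Theorem~\ref{thm:main}). The penalty has a
closed form that involves only the laws of pairs of periods. The result holds
for every $n$, with an error that is smaller than the leading terms by a power
of $T$, and it allows unbounded regressors and lagged outcomes. It yields a
necessary and sufficient condition for the usual normal limit and, for a scalar
slope, a classification of the limit laws (Theorem~\ref{thm:laws}). Second, we
evaluate the penalty for sticky outcomes (Theorem~\ref{thm:sticky}). There the
unpenalised estimator has the limit behaviour of a lasso (Knight and Fu, 2000).
It can equal zero with probability tending to one when the true slope is many
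standard errors from zero, and jackknife intervals can have arbitrarily low
coverage. Third, we give an estimator, computed from two ordinary quantile
regressions, that supports valid inference whatever the pattern of ties
(Theorem~\ref{thm:thin}). Table~\ref{tab:lit} places the main result in the
literature.

\begin{table}[t]
\centering\small
\caption{Distribution theory for unsmoothed FEQR under serial dependence}
\label{tab:lit}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.24\textwidth}
>{\raggedright\arraybackslash}p{0.33\textwidth}
>{\raggedright\arraybackslash}p{0.35\textwidth}@{}}
\toprule
Reference & Joint law of the errors & Growth condition and conclusion\\
\midrule
Kato et al.\ (2012) & Bounded pairwise densities
 & $n^2(\log n)^3/T\to0$; centred normal\\
Galvao et al.\ (2020) & Bounded pairwise densities
 & $n(\log T)^4/T\to0$; centred normal\\
Chiang and Wu (2026), Theorem 5.3
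 & Smooth conditional densities; local limit property assumed
 & $n/T=O(1)$; shifted normal\\
Chiang and Wu (2026), Proposition G.3 & One 1-dependent model with ties
 & Soft-thresholded normal\\
This paper & A positive fraction of errors is untied
 & Any $n$; proximal map of a normal vector\\
\bottomrule
\end{tabular}
\par\smallskip
{\footnotesize The rows also differ in how they measure dependence. Chiang and
Wu (2026) cover polynomial decay, which we do not.}
\end{table}

We take from Chiang and Wu (2026) the use of rank weights, the division of the
other periods into near and far ones, and the combination of convexity (Pollard,
1991; Hjort and Pollard, 1993) with the averaging of remainders over individuals
(Galvao et al., 2020). Two steps are new. The first is a local limit theorem
for the number of errors below a level, valid at most levels
(Lemma~\ref{lem:llt}). Deducing a local limit theorem from a global one and a
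smoothness bound is a known strategy (McDonald, 1980; R\"ollin and Ross, 2015).
The difficulty here is to obtain smoothness with no joint density, and we do so
by a pigeonhole argument in the level. The second step is to recognise the
contribution of the near periods as the derivative of a pairwise distance, from
which the convexity of the penalty follows.

Section~\ref{sec:model} states the assumptions and defines the penalty.
Section~\ref{sec:theory} contains the main theorems, Section~\ref{sec:sticky}
treats sticky panels, Section~\ref{sec:inference} deals with inference and
Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\subsection*{Notation}

We write $\norm\cdot$ for the Euclidean norm, $\norm X_2=(\E\norm X^2)^{1/2}$,
$\Phi$ for the standard normal distribution function and $\Rightarrow$ for weak
convergence, and we set $\sgn(0)=0$. Limits are taken as $T\to\infty$ with
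$n=n_T\geq1$ arbitrary, unless stated otherwise. The laws of the data may depend
on $i$, $n$ and $T$, but the positive constants $c$ and $C$ and the other
constants in the assumptions do not. Throughout,
\[
 m=\lceil(\log T)^2\rceil,\qquad r_{nT}=T^{-1}+(nT)^{-1/2}.
\]

\section{Model, Estimator and Assumptions}\label{sec:model}

\subsection{Model and Estimator}

Fix $\tau\in(0,1)$ and $p\geq1$. For regressors $x_{it}\in\R^p$, write
$y_{it}=\alpha_{i0}+x_{it}'\beta_0+u_{it}$. The quantile regression model states
that
\begin{equation}\label{eq:model}
 \Prb(u_{it}\leq0\mid x_{it})=\tau .
\end{equation}
With $\psi(v)=\tau-\ind(v\leq0)$ and $\rho_\tau(v)=v\psi(v)$, the FEQR estimator
is any measurable selection
\begin{equation}\label{eq:est}
 (\widehat\alpha,\widehat\beta)\in\argmin_{\alpha\in\R^n,\ \beta\in\R^p}
 \frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\rho_\tau(y_{it}-\alpha_i-x_{it}'\beta).
\end{equation}

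\subsection{Assumptions}

\begin{assumption}[Causal panels]\label{ass:causal}
Individuals are independent, and
$W_{it}=(x_{it}',u_{it})'=H_i(\eta_{it},\eta_{i,t-1},\ldots)$ for a measurable
$H_i$ and innovations that are i.i.d.\ over $t\in\mathbb Z$. Let $W_{it}^*$ be
$W_{it}$ with the innovations up to time zero replaced by independent copies.
For some $\varrho\in(0,1)$ and all $t\geq1$,
$\E\min\{\norm{W_{it}-W_{it}^*},1\}\leq C\varrho^t$. Moreover,
$\E\exp(c\norm{x_{i0}})\leq C$.
\end{assumption}

\begin{assumption}[One-period densities]\label{ass:density}
$\Prb(u_{i0}\leq0)=\tau$. Given $x_{i0}=x$, the error $u_{i0}$ has a density
with $f_i(u\mid x)\leq C$ and $|f_i(u\mid x)-f_i(0\mid x)|\leq C|u|$, and
$a_i=\E f_i(0\mid x_{i0})\geq c$.
\end{assumption}

Put $\gamma_i=\E\{f_i(0\mid x_{i0})x_{i0}\}/a_i$, $z_{it}=x_{it}-\gamma_i$,
$\Gamma_i=\E\{f_i(0\mid x_{i0})z_{i0}z_{i0}'\}$ and
\begin{gather*}
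 \Gamma_n=\frac1n\sum_{i}\Gamma_i,\qquad
 Z_{nT}=\frac1{nT}\sum_{i,t}z_{it}\psi(u_{it}),\qquad
 \Omega_i=\sum_{h\in\mathbb Z}\Cov\{\psi(u_{i0}),\psi(u_{ih})\},\\
 \Lambda_n=\frac1n\sum_i\sum_{h\in\mathbb Z}
 \Cov\{z_{i0}\psi(u_{i0}),z_{ih}\psi(u_{ih})\}.
\end{gather*}

\begin{assumption}[Non-degeneracy and centring]\label{ass:nondeg}
$\lambda_{\min}(\Gamma_n)\geq c$ and $\norm{\E Z_{nT}}\leq Cr_{nT}$.
\end{assumption}

\begin{assumption}[Untied errors]\label{ass:untied}
$\Omega_i\geq c$, and there are $\kappa\in[1,2)$ and $v_0\in(0,1)$ such that,
for almost every $v\in(-v_0,v_0)$,
\[
 \Prb\bigl\{|u_{ih}-u_{i0}|>|v|^\kappa\text{ whenever }
 0<|h|\leq\log^3(1/|v|)\bigm|u_{i0}=v\bigr\}\geq c .
\]
\end{assumption}

Assumption~\ref{ass:causal} is a weak form of the geometric moment contraction
of Wu and Shao (2004) and needs no moments of the errors.
Assumption~\ref{ass:density} concerns one period only. Under \eqref{eq:model},
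$\E Z_{nT}=0$. The weaker centring in Assumption~\ref{ass:nondeg} also covers a
pseudo-true slope, and it lets us expand around zero when the true slope is
small. We impose \eqref{eq:model} only where we say so.

Assumption~\ref{ass:untied} asks that an error near the quantile have some
chance of being separated from its neighbours in time. It holds with $\kappa=1$
when $\Omega_i\geq c$ and the pairs $(u_{i0},u_{ih})$ have uniformly bounded
densities near the origin. It also holds for many singular laws, including those
in which 99 per cent of the errors repeat the previous one. It excludes errors
that always come in tied pairs.

\subsection{Bias and Penalty}

Let $\sigma_i=(\Omega_i/T)^{1/2}/a_i$, $G_i(v)=\Phi(v/\sigma_i)$ and $g_i=G_i'$.
Thus $G_i$ is the normal approximation to the law of the estimation error in the
$i$th intercept. Let
\[
 D(s,t)=|s-t|-|s|+t\sgn(s).
\]
This function is convex in $t$, and $0\leq D(s,t)\leq2|t|\ind(|s|\leq|t|)$ and
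$D(0,t)=|t|$. Define
\begin{align}
 b_i&=-T\,\E\bigl[z_{i0}\{1-G_i(u_{i0})-\ind(u_{i0}\leq0)\}\bigr]
 -\frac1{2a_i}\sum_{0<|h|\leq m}
 \E\{z_{i0}g_i(u_{i0})\sgn(u_{ih}-u_{i0})\},\label{eq:b}\\
 \pi_i(d)&=\frac1{2a_i}\sum_{h=1}^m
 \E\bigl[g_i(u_{i0})\,D\{u_{i0}-u_{ih},\,(x_{i0}-x_{ih})'d\}\bigr],\label{eq:pi}
\end{align}
and let $b_{nT}$ and $\pi_{nT}$ be their averages over $i$. The function
$\pi_{nT}$ is deterministic, convex and non-negative, and $\pi_{nT}(0)=0$. A pair
of periods contributes to it only if moving the slope by $d$ changes the order
of their residuals or breaks a tie between them.

\section{Asymptotic Theory}\label{sec:theory}

\begin{theorem}[The incidental parameter problem as a penalty]\label{thm:main}
Under Assumptions~\ref{ass:causal}--\ref{ass:untied}, there is $\epsilon>0$,
depending only on $p$ and $\kappa$, such that
\begin{equation}\label{eq:main}
 \widehat\beta-\beta_0=\argmin_{d\in\R^p}\Bigl\{\frac12d'\Gamma_nd
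 -d'\Bigl(Z_{nT}+\frac{b_{nT}}T\Bigr)+\frac{\pi_{nT}(d)}T\Bigr\}
 +O_p(T^{-\epsilon}r_{nT}).
\end{equation}
If $\lambda_{\min}(\Lambda_n)\geq c$, then
$\sqrt{nT}\Lambda_n^{-1/2}(Z_{nT}-\E Z_{nT})\Rightarrow N(0,I_p)$.
\end{theorem}

The error in \eqref{eq:main} is $o_p\{(nT)^{-1/2}\}$ when $n=o(T^{1+2\epsilon})$,
and it is $o_p(T^{-1})$ whenever $n\geq T$. Without $\pi_{nT}$, the minimiser is
the classical $\Gamma_n^{-1}(Z_{nT}+b_{nT}/T)$. In general, it is the image of
that vector under a proximal map (Moreau, 1965).

\begin{theorem}[Limit laws]\label{thm:laws}
Let Assumptions~\ref{ass:causal}--\ref{ass:untied} and \eqref{eq:model} hold.
Suppose that $n/T\to\upsilon\in(0,\infty)$, $\Gamma_n\to\Gamma$ and
$\Lambda_n\to\Lambda$, with $\Lambda$ non-singular, and put
$\Sigma=\Gamma^{-1}\Lambda\Gamma^{-1}$.
\begin{enumerate}
\item[(i)] Let $b_{nT}\to b$. Then $\sqrt{nT}(\widehat\beta-\beta_0)$ converges
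weakly to a law with covariance matrix $\Sigma$ if and only if
$n\,\pi_{nT}(\theta/\sqrt{nT})\to0$ for every $\theta\in\R^p$. In that case, the
limit is $N(\sqrt\upsilon\,\Gamma^{-1}b,\Sigma)$.
\item[(ii)] Let $p=1$ and $Y\sim N(0,\Sigma)$. For deterministic $\mu_{nT}$,
every weak limit of $\sqrt{nT}(\widehat\beta-\mu_{nT})$ is the law of
$\varphi(Y)$ for a non-decreasing, 1-Lipschitz function $\varphi$.
\item[(iii)] Conversely, fix $\tau$, $\upsilon$ and $\Sigma>0$. Let $\varphi$ be
non-decreasing and 1-Lipschitz, with $\varphi(y)-y$ constant near $-\infty$ and
near $+\infty$. Then the law of $\varphi(Y)$ arises in (ii) for a sequence of
panels that satisfies all the conditions above.
\end{enumerate}
\end{theorem}

The functions in (iii) are pointwise dense among those in (ii). For a scalar
slope, the closure of the set of limit laws is therefore exactly the set of
monotone contractions of $N(0,\Sigma)$. Limits can be skewed, can have several
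atoms and can have a singular continuous part, but they are never more dispersed
than the normal law.

\begin{remark}[Comparison with existing FEQR theory]\label{rem:compare}
Consider the geometric case of Theorem 5.3 of Chiang and Wu (2026). Their
condition (b) gives the pairs $(u_{i0},u_{ih})$ bounded densities near the
origin. This implies the display in Assumption~\ref{ass:untied} and
$\pi_i(d)\leq Cm\norm d^2$, up to a negligible tail term. It also makes
$v\mapsto\E\{z_{i0}\sgn(u_{ih}-v)\mid u_{i0}=v\}$ uniformly Lipschitz near zero.
Since $\sgn(u)=1-2\tau+2\psi(u)$ for $u\neq0$, and $\E(z_{i0}\mid u_{i0}=0)=0$,
\eqref{eq:b} becomes
\[
 b_i=-\frac{\Omega_i}{2a_i^2}\E\{f_i'(0\mid x_{i0})z_{i0}\}
 -\sum_{h\neq0}\E\{z_{i0}\psi(u_{ih})\mid u_{i0}=0\}+o(1),
\]
which is their bias. Theorem~\ref{thm:main} thus recovers their expansion, with
their local limit condition (d) replaced by $\Omega_i\geq c$. It also applies to
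autoregressions with i.i.d.\ errors, which their condition (b) excludes, because
Assumption~\ref{ass:untied} does not involve the regressors.
\hfill$\lozenge$
\end{remark}

\begin{remark}[Outline of the argument]
The derivative of the profiled criterion weights each regressor according to the
rank of its residual. That rank is the number of smaller residuals in far
periods plus the number in near periods. By the local limit theorem, one
additional smaller residual lowers the expected weight of a residual at level
$v$ by $g_i(v)/(Ta_i)$, whatever the near periods look like. Summed over the two
members of a pair, this effect is the derivative in $d$ of
$|G_i(e_0)-G_i(e_h)|/(2Ta_i)$, up to a term with negligible mean, where $e_0$ and
$e_h$ are their residuals. Linearising $G_i$ inside the absolute value gives
\eqref{eq:b} and \eqref{eq:pi}. We couple values of the criterion rather than
scores, because values are Lipschitz in the data even at ties.
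\hfill$\lozenge$
\end{remark}

\section{Sticky Panels}\label{sec:sticky}

Suppose that several periods can share a shock:
\begin{equation}\label{eq:sticky}
 y_{it}=\alpha_i+\varepsilon_{i,s_i(t)}+A_{it}/T,\qquad s_i(t)=t-k_{it},
 \qquad k_{it}\in\{0,1,2,\ldots\}.
\end{equation}
Periods with the same $s_i(t)$ form a \emph{spell}. The term $A_{it}/T$ carries
an effect of the regressors at the scale $T^{-1}$. Individuals are i.i.d.\ apart
from $\alpha_i$, and we drop the index $i$.

\begin{assumption}[Sticky panels]\label{ass:sticky}
The process $(x_t,A_t,k_t)$ has a fixed law, is causal and contracts as in
Assumption~\ref{ass:causal}, and $\norm{x_0}+|A_0|+k_0$ has an exponential
moment. The processes $(k_t)$ and $(x_t)$ are independent, $\E x_0=0$,
$\E A_0=0$, $\Var(x_0)$ is non-singular and
$\Prb\{s(h)\neq s(0)\text{ for all }h\neq0\}>0$. The $\varepsilon_t$ are i.i.d.\
and independent of that process, with $\tau$-quantile zero and a fixed bounded
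Lipschitz density $f$ such that $f_0=f(0)>0$.
\end{assumption}

With $p_h=\Prb\{s(h)=s(0)\}$, define
\begin{gather*}
 \theta_0=\Var(x_0)^{-1}\E(x_0A_0),\qquad \Gamma=f_0\Var(x_0),\qquad
 \Lambda=\tau(1-\tau)\sum_{h\in\mathbb Z}p_h\E(x_0x_h'),\\
 \Upsilon(\theta)=\frac12\sum_{h\geq1}
 \E\bigl[\ind\{s(h)=s(0)\}\,|A_0-A_h-(x_0-x_h)'\theta|\bigr],
\end{gather*}
and $\Sigma=\Gamma^{-1}\Lambda\Gamma^{-1}$. If $f$ is constant near zero, $x_0$
and $A_0$ are bounded and $\E(A_0\mid x_0)$ is linear, then for large $T$ the
quantile model \eqref{eq:model} holds exactly, with slope $\theta_0/T$.

\begin{theorem}[FEQR as a lasso]\label{thm:sticky}
Let Assumption~\ref{ass:sticky} hold and $n/T\to\upsilon\in(0,\infty]$. Let
$Y\sim N(\theta_0,\Sigma/\upsilon)$, with $Y=\theta_0$ if $\upsilon=\infty$.
\begin{enumerate}
\item[(i)] $T\widehat\beta\Rightarrow\argmin_\theta
\{\tfrac12(\theta-Y)'\Gamma(\theta-Y)+\Upsilon(\theta)\}$.
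\item[(ii)] Suppose that the outcome is constant within spells, so that
$\Upsilon(\theta)=\frac12\sum_{h\geq1}p_h\E|(x_0-x_h)'\theta|$. Let
$\mathcal K=\{\xi:\xi'\theta\leq\Upsilon(\theta)\text{ for all }\theta\}$. If
$\upsilon<\infty$, then $\Prb(\widehat\beta=0)\to\Prb(\Gamma Y\in\mathcal K)$. If
$\upsilon=\infty$ and $\Gamma\theta_0$ is interior to $\mathcal K$, then
$\Prb(\widehat\beta=0)\to1$.
\end{enumerate}
\end{theorem}

The cusp model of Chiang and Wu (2026) corresponds to $A_t=0$ and i.i.d.\
Bernoulli$(1/2)$ lags $k_t$. Then $p_1=1/4$ and
$\Upsilon(\theta)=\E|x_0-x_1||\theta|/8$, which is their constant. In that model
the kink lies at the true slope, and it helps the estimator. With sticky
outcomes, the kink stays at zero when the true slope moves.

For example, let the outcome keep its value with probability $\varsigma$ and
otherwise be reset to $\alpha_i+x_t\theta_*/T+\varepsilon_t$, as in Calvo (1983).
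Let the $x_t$ be i.i.d.\ symmetric signs and let $f$ be constant near zero. Then
$p_h=\varsigma^{|h|}$, and the true slope is $\theta_0/T$ with
$\theta_0=(1-\varsigma)\theta_*$. If $n/T\to\infty$, the estimator is exactly zero
with probability tending to one whenever
\begin{equation}\label{eq:dead}
 \frac{|\theta_0|}T<\frac{\varsigma}{2(1-\varsigma)f_0T}.
\end{equation}
For $\varsigma=0.8$, $f_0=0.4$ and $T=30$, the right-hand side is $1/6$.

\begin{remark}[The two split-panel jackknives]\label{rem:spj}
Let $T$ be even, $\theta_0\neq0$ satisfy \eqref{eq:dead} and $\upsilon<\infty$.
Each contiguous half-panel has the form \eqref{eq:sticky} with $A_t/2$ in place
of $A_t$. By Theorem~\ref{thm:sticky}(ii), the limiting probability that the
full-panel fit and both half-panel fits vanish tends to one as
$\upsilon\to\infty$. The jackknifed estimator is then zero, whereas the true
slope is $(\upsilon/\Sigma)^{1/2}|\theta_0|$ standard errors away. The limiting
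coverage of the jackknife interval can therefore be arbitrarily small.

Dhaene and Jochmans (2015) also jackknife the profiled criterion, which in
smooth models is equivalent to first order. Here the two methods differ. Let
$Q$, $Q_1$ and $Q_2$ be the averaged profiled criteria of the panel and its
halves, and let $\widehat\beta_J$ minimise $2Q-(Q_1+Q_2)/2$ over
$\norm{\beta-\widehat\beta}\leq m/T$. Under the conditions of
Theorem~\ref{thm:sticky}, the penalties cancel and
$T\widehat\beta_J\Rightarrow Y$ (Appendix~\ref{app:sticky}).
\hfill$\lozenge$
\end{remark}

\section{Bias Correction and Inference}\label{sec:inference}

In general, the penalty depends on $T$ through $G_i$, and it need not cancel
between a panel and its halves. We can instead prevent it from arising, by never
letting two near periods share an intercept. Let $\widehat\beta^{[k]}$ be the
FEQR slope with a separate intercept for each individual and each residue class
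of $t$ modulo $k$. Take $k=m+1$, discard fewer than $2k$ periods so that $2k$
divides $T$, and put
\[
 \widetilde\beta=2\widehat\beta^{[k]}-\widehat\beta^{[2k]}.
\]

For standard errors, let $\widehat u_{it}$ be $y_{it}-x_{it}'\widetilde\beta$
minus its $(\lfloor T\tau\rfloor+1)$th order statistic within individual $i$.
Let $K_{it}=T^{1/8}K(T^{1/8}\widehat u_{it})$ for a compactly supported
Lipschitz probability density $K$, and define
$\widehat\gamma_i=\sum_tK_{it}x_{it}/\sum_tK_{it}$,
$\widehat z_{it}=x_{it}-\widehat\gamma_i$,
$\widehat s_{it}=\widehat z_{it}\psi(\widehat u_{it})$ and
\[
 \widehat\Gamma=\frac1{nT}\sum_{i,t}K_{it}\widehat z_{it}\widehat z_{it}',\qquad
 \widehat\Lambda=\frac1{nT}\sum_i\sum_{|s-t|\leq m}\widehat s_{is}\widehat s_{it}',
 \qquad\widehat\Sigma=\widehat\Gamma^{-1}\widehat\Lambda\widehat\Gamma^{-1}.
\]

\begin{theorem}[Interleaved jackknife]\label{thm:thin}
Let Assumptions~\ref{ass:causal}--\ref{ass:nondeg} hold, and let
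$|f_i(u\mid x)-f_i(0\mid x)-f_i'(0\mid x)u|\leq C|u|^{1+\iota}$ for some
$\iota\in(0,1]$. Then, for some $\epsilon>0$,
\[
 \widetilde\beta-\beta_0=\Gamma_n^{-1}Z_{nT}+O_p(T^{-\epsilon}r_{nT}).
\]
If also \eqref{eq:model} holds, $\lambda_{\min}(\Lambda_n)\geq c$ and $n/T=O(1)$,
then
$\sqrt{nT}\,v'(\widetilde\beta-\beta_0)/(v'\widehat\Sigma v)^{1/2}\Rightarrow N(0,1)$
for every fixed $v\neq0$.
\end{theorem}

Assumption~\ref{ass:untied} is not needed here. The odd--even split examined by
Chiang and Wu (2026) fails because the panel and its halves have different
dependence. With widely spaced periods, both fits have asymptotically none. The
result is asymptotic: our choice of $k$ is large for panels of moderate length,
and we have not studied its finite-sample performance.

\section{Conclusion}\label{sec:conclusion}

Under serial dependence, estimating the individual effects in a quantile
regression adds a convex penalty to the criterion. The classical picture of a
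shifted normal law is correct when the non-linear part of that penalty
vanishes, and it fails when outcomes are sticky. Valid inference then requires
removing the penalty from the criterion, or preventing it. Our results do not
cover polynomially decaying dependence, the limit law of $\widehat\beta$ when
Assumption~\ref{ass:untied} fails, or its fluctuations at the $\sqrt{nT}$ scale
when $n$ exceeds $T^{1+2\epsilon}$.

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:theory}}

\subsection{Conventions and the Key Lemma}\label{app:prelim}

We drop the index $i$. All bounds are uniform in $i$ and hold for large $T$. We
write $X\lesssim Y$ or $X=\tO(Y)$ if $\norm X\leq Cm^CY$. A quantity is
\emph{negligible}, written $O(T^{-\infty})$, if it is $O(T^{-A})$ for every $A$.
An event is negligible if its probability is. Thus $e^{-cm}$ is negligible, and
so is the event that $\norm{z_t}>m$ for some $|t|\leq2T$. Put
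\[
 \delta=mT^{-1/2},\qquad\mathcal D=\{d:\norm d\leq m^4T^{-1/2}\},\qquad
 e_t=e_t(d)=u_t-z_t'd .
\]
Given $x_0$, the residual $e_0$ has a density bounded by $C$. Since
$\E\{f(0\mid x_0)z_0\}=0$, Assumption~\ref{ass:density} gives
\begin{gather}
 \Prb(e_0\leq v)=\tau+av+O(v^2+\norm d^2),\qquad
 \norm{\E z_0f(v+z_0'd\mid x_0)}\leq C(|v|+\norm d),\label{eq:pop1}\\
 \E z_0\{\ind(e_0\leq v)-\ind(u_0\leq v)\}
 =\Gamma d+O\{\norm d(|v|+\norm d)\}.\label{eq:pop2}
\end{gather}
Besides the inequalities of Hoeffding and Bernstein, we use two published
results.
\begin{itemize}
\item[(CS)] (Chen and Shao, 2004, Theorem 2.6.) If $X_1,\ldots,X_N$ are centred
and $m$-dependent, and their sum $S$ has unit variance, then
$\sup_y|\Prb(S\leq y)-\Phi(y)|\leq75(10m+1)^2\sum_j\E|X_j|^3$.
\item[(MR)] (Mattner and Roos, 2007, Corollary 1.6.) Let $S$ be a sum of
independent integer-valued variables $X_k$, with \emph{overlaps}
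$o_k=\sum_j\min\{\Prb(X_k=j),\Prb(X_k=j+1)\}$. Then
$\sum_j|\Prb(S=j)-\Prb(S=j+1)|\leq2(1/4+\sum_ko_k)^{-1/2}$.
\end{itemize}

Let $\mathbb M(d)=\min_\alpha T^{-1}\sum_t\rho_\tau(e_t-\alpha)$, so that
$\widehat\beta-\beta_0$ minimises $\sum_i\mathbb M_i$. Put
\[
 \Delta(d)=\mathbb M(d)-\mathbb M(0)+\frac1T\sum_td'z_t\psi(u_t),\qquad
 P(d)=\pi(d)-b'd .
\]

\begin{lemma}[Expansion for one individual]\label{lem:key}
Under Assumptions~\ref{ass:causal}, \ref{ass:density} and~\ref{ass:untied}, there
is $\epsilon_1>0$, depending only on $\kappa$, such that, uniformly in
$d\in\mathcal D$,
\begin{align*}
 \E\Delta(d)&=\tfrac12d'\Gamma d+P(d)/T
 +O\{T^{-\epsilon_1}(\norm d^2+\norm d/T)\}+O(T^{-\infty}),\\
 \Var\Delta(d)&=\tO(T^{-3/2}\norm d^2)+O(T^{-\infty}).
\end{align*}
\end{lemma}

\paragraph{Reduction to finite dependence.}
Outside an event of probability $C\varrho^{h/2}$, we have
$\norm{W_h-W_h^*}\leq\varrho^{h/2}<|u_h|$. Since $W_h^*$ is independent of $W_0$
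and $z_0$ has all moments, the autocovariances of $\psi(u_t)$ and $z_t\psi(u_t)$
decay geometrically. In particular, $\Omega\leq C$,
$\Var\{\sum_t\psi(u_t)\}=T\Omega+O(1)$ and $nT\Var(Z_{nT})=\Lambda_n+O(T^{-1})$.

Let $\widetilde W_t$ be $W_t$ with the innovations before time $t-m$ replaced by
independent copies, drawn afresh for each $t$. Let $\xi_t$ collect $\eta_t$ and
the copies drawn for period $t$. Then the $\xi_t$ are i.i.d., $\widetilde W_t$ is
a fixed function of $\xi_{t-m},\ldots,\xi_t$, and $\widetilde W_t$ has the law of
$W_t$. Outside a negligible event,
\begin{equation}\label{eq:couple}
 \norm{W_t-\widetilde W_t}\leq\varrho^{m/2}<|u_t|\qquad\text{for all }|t|\leq2T.
\end{equation}
The criterion $\mathbb M(d)$ is 1-Lipschitz in the residuals for the maximum
norm, and $|\Delta(d)|\leq2\norm dT^{-1}\sum_t\norm{z_t}$. Hence replacing $W$ by
$\widetilde W$ changes $\Delta(d)$, $\sum_t\psi(u_t)$ and $\sum_tz_t\psi(u_t)$
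negligibly in $L^2$. Under Assumption~\ref{ass:untied},
$cT^{-1/2}\leq\sigma\leq CT^{-1/2}$, so the replacement also has a negligible
effect on
\[
 J_h(d)=\E|G\{e_0(d)\}-G\{e_h(d)\}| .
\]
From here to the end of Step 4 of Appendix~\ref{app:key}, we work with
$\widetilde W$ and omit the tildes, unless we say otherwise. The function $G$
remains that of the original process.

\paragraph{Rank weights.}
Write $s\prec t$ if $e_s<e_t$, or if $e_s=e_t$ and $s<t$. With
$\chi(y)=\min\{\max(y,0),1\}$, let
$w_t(d)=\chi(T\tau-\#\{1\leq s\leq T:s\prec t\})$. These weights lie in $[0,1]$
and sum to $T\tau$. Since $\rho_\tau(v)\geq v(\tau-w)$ for $w\in[0,1]$, we have
$\mathbb M(d')\geq T^{-1}\sum_te_t(d')\{\tau-w_t(d)\}$. Equality holds at $d'=d$,
as one sees by taking for $\alpha$ the $(\lfloor T\tau\rfloor+1)$th smallest
residual, which we call $q$. This identifies a subgradient of $\mathbb M$, and
integration along a segment gives
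\begin{equation}\label{eq:integral}
 \Delta(d)=\int_0^1d'U(sd)\,ds,\qquad
 U(d)=\frac1T\sum_tz_t\{w_t(d)-\ind(u_t\leq0)\}.
\end{equation}

\paragraph{Counts.}
Fix $d\in\mathcal D$. With $s$ ranging over $1,\ldots,T$, define
\begin{gather*}
 N(v)=\#\{s:e_s\leq v\},\qquad N_t(v)=\#\{s:|s-t|>m,\ e_s\leq v\},\\
 \nu_t=\#\{s:0<|s-t|\leq m,\ s\prec t\}.
\end{gather*}
Residuals more than $m$ periods apart are independent and continuously
distributed, so they are almost surely distinct. Hence
$w_t=\chi\{T\tau-N_t(e_t)-\nu_t\}$ almost surely. Put
$w_t^{\rm F}=\chi\{T\tau-N_t(e_t)\}$. By \eqref{eq:pop1} and Hoeffding's
inequality on each residue class modulo $m+1$, outside a negligible event
\begin{equation}\label{eq:tail}
 N(-\delta)<T\tau-3m,\qquad N(\delta)>T\tau+3m .
\end{equation}
When \eqref{eq:tail} holds, $|q|\leq\delta$, and $w_t=w_t^{\rm F}=\ind(e_t\leq0)$
whenever $|e_t|>\delta$.

Now let $|v|\leq\delta$ and $\Omega\geq c$. By \eqref{eq:pop1},
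$\E N(v)=T\tau+Tav+\tO(1)$. The indicators $\ind(e_s\leq v)$ and
$\ind(u_s\leq0)$ differ with probability $\tO(T^{-1/2})$, so $m$-dependence gives
$\Var N(v)=T\Omega+\tO(T^{1/2})$. Let
$\mathcal G_t=\sigma(\xi_{t-2m},\ldots,\xi_{t+m})$, which determines $z_t$, $e_t$
and $\nu_t$. The count over the periods with $|s-t|>2m$ is independent of
$\mathcal G_t$, and it is within $4m+1$ of both $N(v)$ and $N_t(v)$. Therefore
(CS) yields
\begin{equation}\label{eq:BE}
 \sup_y\Bigl|\Prb\{N_t(v)\leq y\mid\mathcal G_t\}
 -\Phi\Bigl(\frac{y-T\tau}{\sqrt{T\Omega}}-\frac v\sigma\Bigr)\Bigr|
 \lesssim T^{-1/2}.
\end{equation}
In particular, $\max_j\Prb\{N_t(v)=j\mid\mathcal G_t\}\lesssim T^{-1/2}$. We
compute conditional probabilities by integrating out the remaining $\xi_s$. The
bounds then hold for every value of the conditioning variables, and we may
substitute $v=e_t$.

\subsection{A Local Limit Theorem at Most Levels}

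Let $\omega=(2-\kappa)/8\in(0,1/8]$.

\begin{lemma}[Local limit theorem]\label{lem:llt}
Let Assumptions~\ref{ass:causal}, \ref{ass:density} and~\ref{ass:untied} hold, and
let $\norm d\leq T^{-1+\omega/2}$. There is a deterministic Borel set
$V\subset[-\delta,\delta]$, whose complement in $[-\delta,\delta]$ has Lebesgue
measure $\tO(T^{-1/2-\omega})$, such that
\[
 \Prb\{N_t(v)=j\mid\mathcal G_t\}=\frac{g(v)}{Ta}+\tO(T^{-1/2-\omega/4})
\]
uniformly in $v\in V$, $1\leq t\leq T$ and $|j-T\tau|\leq3m$.
\end{lemma}

\begin{proof}
\emph{Step 1: isolated residuals.} Divide the real line into half-open
\emph{cells} of length $\lambda=T^{-1+\omega}$, and group them into
\emph{windows} of $\lfloor T^\omega\rfloor$ consecutive cells. Keep the windows
contained in $\{T^{-1/2-\omega}\leq|v|\leq\delta\}$. They cover
$[-\delta,\delta]$ up to a set of measure $O(T^{-1/2-\omega})$. For a cell $I$ in
such a window $\mathcal J$, let
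\[
 E_I=\{e_0\in I,\ e_h\notin\mathcal J\text{ for }0<|h|\leq m\}.
\]
By \eqref{eq:couple} and the bound on $d$, outside a negligible event each $e_h$
with $|h|\leq m$ is within $\lambda/3$ of the error $u_h$ of the original process.
For $v\in\mathcal J$, we have $\log^3(1/|v|)\geq m$ and
$|v|^\kappa\geq T^{-1+4\omega-\kappa\omega}>2|\mathcal J|$. Up to that negligible
event, $E_I$ therefore occurs whenever the original $u_0$ lies in the middle
third of $I$ and the event in Assumption~\ref{ass:untied} occurs. The density of
$u_0$ is at least $a/2$ on $I$, so $\Prb(E_I)\geq2c_1\lambda$ for a constant
$c_1>0$.

\emph{Step 2: overlap within one block.} Call $\xi_{-2m},\ldots,\xi_m$ the
\emph{free} variables. They determine $E_I$, and they affect only the periods
$|h|\leq2m$. Those periods are determined by $\xi_{-3m},\ldots,\xi_{2m}$. Let
$\mathcal H$ be generated by the variables in this last list that are not free.
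Let $B(v)=\sum_{|h|\leq2m}\ind(e_h\leq v)$, and let $o(v)$ be the overlap of the
conditional law of $B(v)$ given $\mathcal H$.

Define $E_I'$ like $E_I$, with $2m$ in place of $m$. By $m$-dependence,
\[
 \sum_{I\subset\mathcal J}\Prb(E_I\setminus E_I')
 \leq\sum_{m<|h|\leq2m}\Prb(e_0\in\mathcal J)\Prb(e_h\in\mathcal J)
 \lesssim\lambda T^{-1+3\omega}\leq\lambda T^{-\omega}.
\]
Since $E_I$ is independent of $\mathcal H$, Markov's inequality shows that, with
probability $1-\tO(T^{-\omega})$, we have
$\Prb(E_I'\mid\mathcal H)\geq c_1\lambda$ for all cells $I\subset\mathcal J$.

Fix such a value of the conditioning variables. Let $B_{\mathcal J}$ be the number
of residuals $e_h$, $|h|\leq2m$, to the left of $\mathcal J$. Each cell $I$ can be
given a \emph{label} $j\in\{0,\ldots,4m\}$ such that
\[
 \Prb(E_I',\ B_{\mathcal J}=j\mid\mathcal H)\geq\lambda':=c_1\lambda/(4m+1).
\]
Suppose that $v$ lies in a cell with label $j$ that is neither the first nor the
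last cell of $\mathcal J$ with this label. Then there are cells $I^-$ to its left
and $I^+$ to its right with label $j$. On $E'_{I^+}\cap\{B_{\mathcal J}=j\}$ we
have $B(v)=j$, and on $E'_{I^-}\cap\{B_{\mathcal J}=j\}$ we have $B(v)=j+1$.
Hence $o(v)\geq\lambda'$.

At most $2(4m+1)$ cells of $\mathcal J$ are first or last for their label. By
Fubini's theorem,
$\int_{\mathcal J}\Prb\{o(v)<\lambda'\}\,dv\lesssim|\mathcal J|T^{-\omega}$. Let
$V$ be the set of points $v$ in the retained windows with
$\Prb\{o(v)\geq\lambda'\}\geq1/2$. By Markov's inequality, its complement has the
stated measure.

\emph{Step 3: smoothness of the count.} Fix $v\in V$ and $t$. Choose intervals
$\mathcal T_1,\mathcal T_2\subset\{1,\ldots,T\}$ of length $\lfloor T/10\rfloor$,
at distance more than $3m$ from each other and from $1$, $t$ and $T$. Let
$\mathcal G'\supset\mathcal G_t$ be generated by the $\xi_s$ with
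$s\notin\mathcal T_1\cup\mathcal T_2$. Let $X_l$ count the periods $s$ with
$e_s\leq v$ for which $[s-m,s]$ meets $\mathcal T_l$. Given $\mathcal G'$, the
variables $X_1$ and $X_2$ are independent, and $N_t(v)-X_1-X_2$ is constant.

The count $X_2$ is within $2m$ of the count over the periods with
$[s-m,s]\subset\mathcal T_2$. The latter is independent of $\mathcal G'$ and has
variance at least $cT$. Thus (CS) gives
$\max_j\Prb(X_2=j\mid\mathcal G')\lesssim T^{-1/2}$.

Inside $\mathcal T_1$, place $L\geq cT/m$ disjoint translates of $[-3m,2m]$, and
condition on all the $\xi_s$ except the free variables of these translates. Then
$X_1$ is a constant plus a sum of $L$ independent block counts. Their overlaps
are i.i.d.\ copies of $o(v)$ and are independent of $\mathcal G'$. By Hoeffding's
inequality, they sum to at least $L\lambda'/4\geq cT^\omega/m^2$ outside a
negligible event. Applying (MR) and then averaging over the extra conditioning,
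we obtain
\[
 \sum_j|\Prb(X_1=j\mid\mathcal G')-\Prb(X_1=j+1\mid\mathcal G')|
 \lesssim T^{-\omega/2}.
\]
Convolving the two conditional laws and averaging given $\mathcal G_t$ gives
\begin{equation}\label{eq:smooth}
 \max_j|\Prb\{N_t(v)=j\mid\mathcal G_t\}-\Prb\{N_t(v)=j+1\mid\mathcal G_t\}|
 \lesssim T^{-1/2-\omega/2}.
\end{equation}

\emph{Step 4: conclusion.} Let $l=\lfloor T^{\omega/4}\rfloor$. By
\eqref{eq:smooth}, $\Prb\{N_t(v)=j\mid\mathcal G_t\}$ is within
$\tO(lT^{-1/2-\omega/2})$ of $l^{-1}\Prb\{j\leq N_t(v)<j+l\mid\mathcal G_t\}$. By
\eqref{eq:BE}, the latter equals
$(T\Omega)^{-1/2}\Phi'(v/\sigma)+\tO(l/T+T^{-1/2}/l)$. Finally,
$(T\Omega)^{-1/2}\Phi'(v/\sigma)=g(v)/(Ta)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\emph{Step 1: variance.} Almost surely, at most $m+1$ residuals equal $q$, and
$w_t=\ind(e_t\leq q)$ for the others. Let $\bar z_t=z_t\ind(\norm{z_t}\leq m)$ and
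\[
 U^\circ(v)=\frac1T\sum_t\bar z_t\{\ind(e_t\leq v)-\ind(u_t\leq0)\}.
\]
Outside a negligible event, $|q|\leq\delta$ and $U(d)=U^\circ(q)+\tO(T^{-1})$. For
$|v|\leq\delta$, \eqref{eq:pop1} and \eqref{eq:pop2} give
$\E U^\circ(v)=\Gamma d+\tO(T^{-1})$. The summands are bounded by $m$ and have
variance $\tO(T^{-1/2})$.

Split each coordinate of $\bar z_t$ into its positive and negative parts. The
corresponding parts of $U^\circ$ are monotone in $v$ and have Lipschitz means.
Apply Bernstein's inequality to them on each residue class modulo $m+1$, at the
points of a grid of mesh $T^{-1}$. By monotonicity between grid points,
$\sup_{|v|\leq\delta}\norm{U^\circ(v)-\E U^\circ(v)}\lesssim T^{-3/4}$ outside a
negligible event. Since $\norm{U(d)}\leq T^{-1}\sum_t\norm{z_t}$ always, it
follows that $\norm{U(d)-\Gamma d}_2\lesssim T^{-3/4}$. Minkowski's inequality in
\eqref{eq:integral} gives the variance bound.

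\emph{Step 2: the far periods.} Write
$\E\chi\{T\tau-N_t(v)\}=1-G(v)+\vartheta_t(v)$. By \eqref{eq:BE},
$\vartheta_t(v)=\tO(T^{-1/2})$ for $|v|\leq\delta$. By \eqref{eq:tail}, it is
negligible uniformly in $|v|>\delta$. The second bound in \eqref{eq:pop1} then
gives $\E z_t\vartheta_t(e_t)=\tO(T^{-3/2})$. Since $W_t$ is independent of
$N_t(\cdot)$, we have $\E z_tw_t^{\rm F}=\E z_0\{1-G(e_0)\}+\tO(T^{-3/2})$. Now
$1-G(e)=\int\ind(e\leq v)g(v)\,dv$, so integrating \eqref{eq:pop2} against $g$
yields
\begin{equation}\label{eq:far}
 \E z_t\{w_t^{\rm F}-\ind(u_t\leq0)\}
 =\Gamma d+\frac{\bar c}T+\tO(T^{-3/2}+T^{-1/2}\norm d),
\end{equation}
where $\bar c=T\,\E z_0\{1-G(u_0)-\ind(u_0\leq0)\}$. By \eqref{eq:pop1},
$\norm{\bar c}\leq CT\sigma^2\leq C$.

\emph{Step 3: the near periods.} For an integer $0\leq\nu\leq2m$, the function
$j\mapsto\chi(T\tau-j)-\chi(T\tau-j-\nu)$ on $\mathbb Z$ has values in $[0,1]$,
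vanishes for $|j-T\tau|>3m$ and sums to $\nu$. Write
\[
 \E(w_t^{\rm F}-w_t\mid\mathcal G_t)=\frac{\nu_tg(e_t)}{Ta}+\mathcal R_t .
\]
By \eqref{eq:tail}, $\mathcal R_t\ind(|e_t|>\delta)$ is negligible in $L^2$. By
\eqref{eq:BE}, $\mathcal R_t=\tO(T^{-1/2})$ when $|e_t|\leq\delta$. Since the
density of $e_t$ given $x_t$ is bounded, $\E z_t\mathcal R_t=\tO(T^{-1})$ for every
$d\in\mathcal D$. If $\norm d\leq T^{-1+\omega/2}$, Lemma~\ref{lem:llt} improves
this to
\[
 \E z_t\mathcal R_t\lesssim\delta\,T^{-1/2-\omega/4}+T^{-1/2-\omega}T^{-1/2}
 \lesssim T^{-1-\omega/4}.
\]

Let $\mathsf s_h=\ind(h\prec0)-\ind(0\prec h)$. Collecting the two members of each
pair of periods and using stationarity, we get
\begin{align*}
 \frac1T\sum_t\E z_t\nu_tg(e_t)
 &=\sum_{h=1}^m\Bigl(1-\frac hT\Bigr)
 \E\{z_0g(e_0)\ind(h\prec0)+z_hg(e_h)\ind(0\prec h)\}\\
 &=\frac12\sum_{h=1}^m\E\bigl[\mathsf s_h\{z_0g(e_0)-z_hg(e_h)\}\bigr]
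 +\tO(T^{-1/2}).
\end{align*}
The second line uses $\E\norm{z_0}g(e_0)\leq C$ and, from \eqref{eq:pop1},
$\E z_0g(e_0)=\tO(T^{-1/2})$.

\emph{Step 4: integration.} With residuals and order evaluated at $sd$,
\begin{equation}\label{eq:deriv}
 \frac{\partial}{\partial s}|G(e_0)-G(e_h)|
 =-\mathsf s_h\,d'\{z_0g(e_0)-z_hg(e_h)\}
\end{equation}
for all but at most one $s\in[0,1]$. Indeed, if $e_0=e_h$ for two values of $s$,
then $u_0=u_h$ and $z_0'd=z_h'd$, and both sides vanish identically. Insert
\eqref{eq:far} and Step 3 into \eqref{eq:integral}, and use \eqref{eq:deriv} and
Fubini's theorem. With
\begin{equation}\label{eq:Pcirc}
 P^\circ(d)=\bar c'd+\frac1{2a}\sum_{h=1}^m\{J_h(d)-J_h(0)\},
\end{equation}
the result is
\[
 \E\Delta(d)=\tfrac12d'\Gamma d+P^\circ(d)/T
 +\tO(T^{-1-\omega/4}\norm d+T^{-\omega/2}\norm d^2).
\]
For $\norm d>T^{-1+\omega/2}$, we have used the cruder bound of Step 3 together
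with $\norm d/T\leq T^{-\omega/2}\norm d^2$. By the reduction in
Appendix~\ref{app:prelim}, this expansion and the variance bound hold for the
original process, up to negligible terms.

\emph{Step 5: linearisation.} We return to the original process and show that
\begin{equation}\label{eq:PP}
 P^\circ(d)=P(d)+\tO(T^{1/2}\norm d^2)+O(T^{-\infty}),
\end{equation}
which proves the lemma with $\epsilon_1=\omega/5$. At a negligible cost, we may
restrict all expectations to the event $\norm{z_0},\norm{z_h}\leq m$. We have
$|g'|\leq CT$, and $g'$ is negligible outside $[-\delta,\delta]$. Hence any random
variable $X$ with $|X-u_0|\leq2m\norm d$ satisfies
\begin{equation}\label{eq:gshift}
 \E|g(X)-g(u_0)|\lesssim T\norm d\,\Prb(|u_0|\leq\delta+2m\norm d)+\norm d
 \lesssim T^{1/2}\norm d .
\end{equation}
Put $\bar u=u_0-u_h$ and $\bar x=(x_0-x_h)'d$. By \eqref{eq:deriv} and
\eqref{eq:gshift}, applied at periods $0$ and $h$,
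\[
 J_h(d)-J_h(0)=-\int_0^1\E\bigl[\sgn(\bar u-s\bar x)\,
 d'\{z_0g(u_0)-z_hg(u_h)\}\bigr]ds+\tO(T^{1/2}\norm d^2).
\]
Split the sign into $\sgn(\bar u)$ and $\sgn(\bar u-s\bar x)-\sgn(\bar u)$. By
stationarity, the first part contributes
$d'\E[z_0g(u_0)\{\sgn(u_h-u_0)+\sgn(u_{-h}-u_0)\}]$. The second part vanishes
unless $|\bar u|\leq2m\norm d$, so \eqref{eq:gshift} lets us replace $g(u_h)$ by
$g(u_0)$ in it. It then contributes
\[
 -\E\Bigl[g(u_0)\int_0^1\{\sgn(\bar u-s\bar x)-\sgn(\bar u)\}\bar x\,ds\Bigr]
 =\E\{g(u_0)D(\bar u,\bar x)\}.
\]
Summing over $h$ proves \eqref{eq:PP}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $R=m^3r_{nT}$, so that the ball of radius $2R$ lies in $\mathcal D$. Put
\[
 \bar\Delta(d)=\frac1n\sum_i\Delta_i(d),\qquad
 \bar H(d)=\frac12d'\Gamma_nd+\frac{\pi_{nT}(d)-b_{nT}'d}T .
\]
Both functions are convex. We have $\norm{b_i}\leq Cm$. Also, $\pi_i$ has
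Lipschitz constant at most $Cm^2$, because $\E g(u_0)\leq C$ and
$\norm{x_0-x_h}\leq2m$ outside a negligible event. Thus $\bar H$ has Lipschitz
constant at most $CR$ on the ball. By Lemma~\ref{lem:key} and independence across
individuals, $\norm{\bar\Delta(d)-\bar H(d)}_2\leq CT^{-\epsilon_1}R^2$ there.

Take a cubic grid of mesh $\zeta R$ in the ball, with
$\zeta=T^{-\epsilon_1/(p+2)}$. By Chebyshev's inequality,
$|\bar\Delta-\bar H|\leq\zeta R^2$ at all grid points, outside an event of
probability at most $C\zeta^{-p-2}T^{-2\epsilon_1}\to0$. A convex function on a
cube is at most its maximum over the vertices, so
$\bar\Delta\leq\bar H+C\zeta R^2$ for $\norm d\leq3R/2$. If $d_0$ is the grid point
nearest to $d$, then $\bar\Delta(d)\geq2\bar\Delta(d_0)-\bar\Delta(2d_0-d)$, which
gives the matching lower bound. Hence, with probability tending to one,
\begin{equation}\label{eq:uniform}
 \sup_{\norm d\leq R}\Bigl|\frac1n\sum_i\{\mathbb M_i(d)-\mathbb M_i(0)\}
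 -\{\bar H(d)-d'Z_{nT}\}\Bigr|\leq C\zeta R^2=o(r_{nT}^2).
\end{equation}

Let $d^*$ minimise $\bar H(d)-d'Z_{nT}$. Since $Z_{nT}=O_p(r_{nT})$, we have
$\norm{d^*}\leq C(\norm{Z_{nT}}+m^2/T)=o_p(R)$. That function exceeds its minimum
by at least $c\norm{d-d^*}^2/2$. By \eqref{eq:uniform}, for a large constant $C'$,
the convex function $\sum_i\mathbb M_i$ is larger on the sphere of radius
$C'\zeta^{1/2}R$ around $d^*$ than at $d^*$. All its minimisers lie inside that
sphere, which proves \eqref{eq:main} for any $\epsilon<\epsilon_1/(2p+4)$.

For the last claim, replace $W$ by $\widetilde W$ and list the summands of
$Z_{nT}$ individual by individual. They form an $m$-dependent sequence with
bounded third moments. For each linear combination, (CS) gives a normal
approximation with error $\tO\{(nT)^{-1/2}\}$. This argument does not use
Assumption~\ref{ass:untied}. \qed

\subsection{Proof of Theorem~\ref{thm:laws}}

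Let $\bar\pi_n(\theta)=n\pi_{nT}(\theta/\sqrt{nT})$, let $|y|_n^2=y'\Gamma_ny$, and
let $\Pi_n(y)$ minimise $|\theta-y|_n^2/2+\bar\pi_n(\theta)$. By
Theorem~\ref{thm:main},
\begin{equation}\label{eq:prox}
 \sqrt{nT}(\widehat\beta-\beta_0)
 =\Pi_n\bigl(Y_n+\sqrt{n/T}\,\Gamma_n^{-1}b_{nT}\bigr)+o_p(1),
\end{equation}
where $Y_n=\sqrt{nT}\,\Gamma_n^{-1}Z_{nT}\Rightarrow N(0,\Sigma)$. We have
$\Pi_n(0)=0$, and $\Gamma_n\{y-\Pi_n(y)\}$ is a subgradient of $\bar\pi_n$ at
$\Pi_n(y)$. Monotonicity of subgradients gives
\begin{equation}\label{eq:firm}
 |\Pi_n(y)-\Pi_n(\tilde y)|_n^2
 +|\{y-\Pi_n(y)\}-\{\tilde y-\Pi_n(\tilde y)\}|_n^2\leq|y-\tilde y|_n^2 .
\end{equation}

(i) If $\bar\pi_n\to0$ pointwise, then $|\Pi_n(y)-y|_n^2\leq2\bar\pi_n(y)\to0$. The
convergence is locally uniform by \eqref{eq:firm}, and \eqref{eq:prox} gives the
normal limit.

Conversely, suppose that there is a limit with covariance $\Sigma$. By the
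Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which
$\Pi_n\to\Pi$ locally uniformly. The limit is then the law of $\Pi(Y)$, with
$Y\sim N(\sqrt\upsilon\,\Gamma^{-1}b,\Sigma)$. Pass to the limit in
\eqref{eq:firm}, evaluate at two independent copies of $Y$ and take expectations.
The first term equals the right-hand side, because $\Pi(Y)$ and $Y$ have the same
covariance. So $y-\Pi(y)$ is constant, and it is zero because $\Pi(0)=0$. Hence
$\Pi_n(y)\to y$ along the whole sequence. The subgradient inequality gives
\[
 0\leq\bar\pi_n\{\Pi_n(y)\}\leq\Pi_n(y)'\Gamma_n\{y-\Pi_n(y)\}\to0 .
\]
Apply this to the vertices of a cube centred at $\theta$. For large $T$, their
images contain $\theta$ in their convex hull, so $\bar\pi_n(\theta)\to0$.

(ii) By \eqref{eq:prox} and \eqref{eq:firm},
$\sqrt{nT}(\widehat\beta-\mu_{nT})=\varphi_n(Y_n)+o_p(1)$, where the $\varphi_n$ are
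deterministic, non-decreasing and 1-Lipschitz. Along a weakly convergent
subsequence, tightness bounds $\varphi_n(0)$. The Arzel\`a--Ascoli theorem gives
the claim.

(iii) The function $\varphi$ is onto, and $\{(\varphi(y),y-\varphi(y)):y\in\R\}$ is
a continuous non-decreasing curve. It is therefore the graph of the
subdifferential of a convex function, whose second derivative is a finite measure
with compact support. Up to a constant, this function is
$\kappa_1\E|S^\circ-\theta|+\kappa_2\theta$, with $\kappa_1\geq0$ and $S^\circ$ a
bounded random variable. A change of variable gives
\[
 \varphi(y)+\kappa_2=\argmin_\theta
 \bigl\{\tfrac12(\theta-y)^2+\kappa_1\E|S^\circ+\kappa_2-\theta|\bigr\}.
\]

We now use Theorem~\ref{thm:sticky}, whose proof does not rely on the present
theorem. Let $f$ be constant near zero, with $\tau(1-\tau)/f_0^2=\Sigma$. Let the
$x_t$ be i.i.d.\ symmetric signs, and let the $S_t$ be i.i.d.\ copies of
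$(S^\circ+\kappa_2)/\sqrt\upsilon$. Let $s(t)$ be the last reset time up to $t$,
where resets are i.i.d.\ with probability $1-\varsigma$. Take these sequences
independent, and put
\[
 A_t=x_tS_{s(t)}-x_{s(t)}\E S_0/(1-\varsigma).
\]
Then $\E(A_t\mid x_t)=0$, so \eqref{eq:model} holds with $\beta_0=0$ for large $T$.
Assumption~\ref{ass:sticky} holds, and hence so do
Assumptions~\ref{ass:causal}--\ref{ass:untied} (Appendix~\ref{app:sticky}). We have
$\Gamma=f_0$, $\Lambda=\tau(1-\tau)$ and
$\Upsilon(\theta)=\varsigma\E|S_0-\theta|/\{2(1-\varsigma)\}$. Choose
$\varsigma\in[0,1)$ such that
$\sqrt\upsilon\,\varsigma/\{2f_0(1-\varsigma)\}=\kappa_1$. After rescaling by
$\sqrt\upsilon$, Theorem~\ref{thm:sticky}(i) gives
$\sqrt{nT}\,\widehat\beta-\kappa_2\Rightarrow\varphi(Y)$ with $Y\sim N(0,\Sigma)$.
\qed

\section{Proofs for Section~\ref{sec:sticky}}\label{app:sticky}

\emph{Step 1: the assumptions.} We expand around the slope zero. Let $F$ be the
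distribution function of $\varepsilon_0$, and let $q_T$ be the $\tau$-quantile of
$\varepsilon_0+A_0/T$. Since $f$ is Lipschitz and $\E A_0=0$, we have
$q_T=O(T^{-2})$. Put $\bar A_t=A_t/T-q_T$ and $u_t=\varepsilon_{s(t)}+\bar A_t$.

Replacing the innovations up to time zero changes $\varepsilon_{s(t)}$ only if
$k_t\geq t$ or $k_t\neq k_t^*$, so Assumption~\ref{ass:causal} holds. The
conditional density of $u_0$ is $\E\{f(u-\bar A_0)\mid x_0\}$, which gives
Assumption~\ref{ass:density}. Taylor expansions give
\begin{gather*}
 a=f_0+O(T^{-1}),\qquad\gamma=O(T^{-1}),\qquad\Gamma_n=\Gamma+O(T^{-1}),\\
 \E Z_{nT}=\E z_0\{\tau-F(-\bar A_0)\}=\Gamma\theta_0/T+O(T^{-2}),
\end{gather*}
and hence Assumption~\ref{ass:nondeg}. By the uniform geometric decay of the
autocovariances, $\Omega\to\tau(1-\tau)\sum_hp_h>0$ and $\Lambda_n\to\Lambda$.

Let $E_0$ be the event that period zero is alone in its spell. Given $(x_t,k_t)_t$,
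different spells contribute independent centred terms to
$\sum_tx_t\psi(\varepsilon_{s(t)})$. Hence
$\Lambda-\tau(1-\tau)\Prb(E_0)\Var(x_0)$ is positive semidefinite, and $\Lambda$ is
non-singular. For small $v$ and large $T$,
\[
 \Prb(E_0\mid u_0=v)=\E\{\ind(E_0)f(v-\bar A_0)\}/\E f(v-\bar A_0)\geq c .
\]
On $E_0$, each $u_h$ with $h\neq0$ has a bounded density given $u_0$ and
$(x_t,A_t,k_t)_t$. A union bound gives Assumption~\ref{ass:untied} with $\kappa=1$.

\emph{Step 2: the penalty.} We evaluate \eqref{eq:Pcirc} for $d\in\mathcal D$. Let
$F_1(y)=\int F(v+y)g(v)\,dv-F(y)$. Then $|F_1|+|F_1'|\leq C\sigma$. Since
$\E z_0=O(T^{-1})$, it follows that $\bar c=T\,\E z_0F_1(-\bar A_0)=O(T^{-1/2})$.

Condition on $(x_t,A_t,k_t)_t$ and put $R_t=\bar A_t-z_t'd$. If $s(h)\neq s(0)$, the
conditional mean of $|G(e_0)-G(e_h)|$ is
\[
 \int\{F(v-R_0)+F(v-R_h)-2F(v-R_0)F(v-R_h)\}g(v)\,dv .
\]
Its partial derivatives in $R_0$ and $R_h$ equal
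$(2\tau-1)f_0+O(\sigma+|R_0|+|R_h|)$. Because the spells are independent of the
regressors, $\E[\ind\{s(h)\neq s(0)\}(z_0+z_h)]=O(T^{-1})$. This case therefore
contributes $\tO(T^{-1/2}\norm d)$ to $J_h(d)-J_h(0)$. If $s(h)=s(0)$, the
conditional mean is
\[
 \Bigl|\int_{R_h}^{R_0}\E g(\varepsilon_0+y)\,dy\Bigr|
 =|R_0-R_h|\{f_0+O(\sigma+|R_0|+|R_h|)\},
\]
where $R_0-R_h=(A_0-A_h)/T-(x_0-x_h)'d$. Since $p_h\leq\Prb(k_0\geq h)$, the terms of
$\Upsilon$ with $h>m$ are negligible. Hence
\begin{equation}\label{eq:stickyP}
 P^\circ(d)=T^{-1}\{\Upsilon(Td)-\Upsilon(0)\}+\tO\{T^{-1/2}(\norm d+T^{-1})\}.
\end{equation}
When $A_t$ is constant within spells, the error is $\tO(T^{-1/2}\norm d)$.

\emph{Step 3: part (i).} By \eqref{eq:PP} and \eqref{eq:stickyP}, the convex
functions $TP(\theta/T)$ converge to $\Upsilon(\theta)-\Upsilon(0)$ pointwise, and
hence locally uniformly. Also $TZ_{nT}\Rightarrow\Gamma Y$, and $Tr_{nT}$ is
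bounded. Substitute $d=\theta/T$ in \eqref{eq:main} and multiply the objective by
$T^2$. By strong convexity, the minimiser converges locally uniformly as a
function of $TZ_{nT}$, and (i) follows.

\emph{Step 4: part (ii).} The limit in (i) is zero if and only if
$\Gamma Y\in\mathcal K$. By the portmanteau theorem,
$\limsup\Prb(\widehat\beta=0)\leq\Prb(\Gamma Y\in\mathcal K)$.

For the lower bound, let $\dot{\mathbb M}_i(\theta)$ be the one-sided directional
derivative of $\mathbb M_i$ at zero. Fix a unit vector $\theta$ and put
$\lambda=T^{-5}$. Suppose that $\max_t\norm{z_t}\leq m$ and that errors from
different spells differ by more than $2m\lambda$. Errors within a spell are
equal, so the order of the residuals $e_t(s\theta)$ is then the same for all
$s\in(0,\lambda]$. Consequently,
$\dot{\mathbb M}_i(\theta)=\{\mathbb M_i(\lambda\theta)-\mathbb M_i(0)\}/\lambda$.
The supposition fails with probability $\tO(T^{-3})$, and both sides are bounded
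by $T^{-1}\sum_t\norm{z_t}$. By the Cauchy--Schwarz inequality, their difference
has expected absolute value $o(T^{-1})$.

Apply Lemma~\ref{lem:key}, \eqref{eq:PP} and \eqref{eq:stickyP} at
$d=\lambda\theta$. They show that $T\bar\Delta(\lambda\theta)/\lambda$ has mean
$\Upsilon(\theta)+o(1)$ and variance $\tO(T^{1/2}/n)\to0$. Therefore
\[
 \frac Tn\sum_i\dot{\mathbb M}_i(\theta)+\theta'TZ_{nT}\longrightarrow_p
 \Upsilon(\theta).
\]
Both sides are convex and positively homogeneous in $\theta$. Pointwise
convergence in probability of convex functions is uniform on compact sets
(Pollard, 1991), so the convergence is uniform on the unit sphere.

Zero is the unique minimiser when all directional derivatives are positive. The
continuous function
$\xi\mapsto\min_{\norm\theta=1}\{\Upsilon(\theta)-\theta'\xi\}$ is positive exactly
on the interior of $\mathcal K$. Hence
$\liminf\Prb(\widehat\beta=0)\geq\Prb(\Gamma Y\in\operatorname{int}\mathcal K)$.
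The boundary of a convex set has Lebesgue measure zero, and (ii) follows. \qed

\medskip
\emph{Proof of the last claim in Remark~\ref{rem:spj}.} Apply \eqref{eq:uniform},
\eqref{eq:PP} and \eqref{eq:stickyP} to the panel and to its halves. Up to
$o(T^{-2})$, the penalty term is $T^{-2}\{\Upsilon(Td)-\Upsilon(0)\}$ for the panel
and twice this for each half. Thus, uniformly in $\norm d\leq2m/T$, the increment
of $2Q-(Q_1+Q_2)/2$ from zero to $d$ is $d'\Gamma_nd/2-d'Z_{nT}+o_p(T^{-2})$. Both
$\widehat\beta$ and $\Gamma_n^{-1}Z_{nT}$ are $O_p(T^{-1})$, so
$\widehat\beta_J=\Gamma_n^{-1}Z_{nT}+o_p(T^{-1})$. \qed

\section{Proofs for Section~\ref{sec:inference}}

\emph{Step 1: expansion.} Let $l\in\{k,2k\}$ and $T'=T/l$. For
$\widehat\beta^{[l]}$, the profiled criterion of an individual is the average of
the profiled criteria of its $l$ residue classes. As in
Appendix~\ref{app:prelim}, we may replace $W$ by $\widetilde W$ at a negligible
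cost. Since $l>m$, each class is then an i.i.d.\ sample of size $T'$ from the law
of $W_0$. Such a sample satisfies Assumptions~\ref{ass:causal}, \ref{ass:density}
and~\ref{ass:untied}, with $\Omega=\tau(1-\tau)$ and $\kappa=1$. So
Lemma~\ref{lem:key} applies to it, with $T'$ in place of $T$.

For independent periods, the bound on $D$ and the bounded density give
$\pi(d)\lesssim\norm d^2$. By \eqref{eq:pop1}, the sum in \eqref{eq:b} is
$\tO(T^{-1/2})$. A Taylor expansion of the first term in \eqref{eq:b} then gives
\[
 b_i=b_i^\circ+\tO(T^{-\iota/2}),\qquad
 b_i^\circ=-\frac{\tau(1-\tau)}{2a_i^2}\E\{f_i'(0\mid x_{i0})z_{i0}\}.
\]
Average over the classes, using Minkowski's inequality for the standard
deviation and the fact that $l\leq2m+2$. The conclusions of Lemma~\ref{lem:key}
then hold for the averaged criterion, with a smaller $\epsilon_1$ and with the
linear penalty $P(d)=-l\,d'b_i^\circ$. The argument of Appendix~\ref{app:main}
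yields
\[
 \widehat\beta^{[l]}-\beta_0
 =\Gamma_n^{-1}\Bigl(Z_{nT}+\frac l{nT}\sum_ib_i^\circ\Bigr)
 +O_p(T^{-\epsilon}r_{nT}).
\]
The terms in $b_i^\circ$ cancel in $2\widehat\beta^{[k]}-\widehat\beta^{[2k]}$.

\emph{Step 2: covariance estimation.} Since $n=O(T)$, a union of negligible events
over individuals is negligible. The following bounds hold with probability
tending to one. Order statistics are 1-Lipschitz in the maximum norm, so Step 1
and \eqref{eq:tail} at $d=0$ give
$\max_{i,t}|\widehat u_{it}-u_{it}|\lesssim T^{-1/2}$.

Consider the averages over $t$ of $K_{it}$, $K_{it}x_{it}$ and
$K_{it}x_{it}x_{it}'$. Replacing $\widehat u_{it}$ by $u_{it}$ changes them by
$\tO(T^{1/4-1/2})$. After truncating the regressors at $m$ and passing to
$\widetilde W$, Hoeffding's inequality on residue classes puts them within
$\tO(T^{1/8-1/2})$ of their means. By Assumption~\ref{ass:density}, the means are
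within $O(T^{-1/8})$ of the corresponding moments weighted by
$f_i(0\mid x_{i0})$. Hence
$\max_i\norm{\widehat\gamma_i-\gamma_i}+\norm{\widehat\Gamma-\Gamma_n}
\lesssim T^{-1/8}$.

Let $s_{it}=z_{it}\psi(u_{it})$. The signs of $\widehat u_{it}$ and $u_{it}$ differ
only if $|u_{it}|\lesssim T^{-1/2}$, so Markov's inequality gives
$(nT)^{-1}\sum_{i,t}\norm{\widehat s_{it}-s_{it}}\lesssim T^{-1/8}$. Thus
$\widehat\Lambda$ is within $\tO(T^{-1/8})$ of its version computed from the
$s_{it}$. Under \eqref{eq:model}, that version has mean $\Lambda_n+o(1)$. After
passing to $\widetilde W$, its entries have variance $\tO(T^{-1})$. Hence
$\widehat\Sigma-\Gamma_n^{-1}\Lambda_n\Gamma_n^{-1}\to_p0$. Step 1 and the central
limit theorem at the end of Appendix~\ref{app:main} complete the proof of
Theorem~\ref{thm:thin}. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
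\item Arellano, M., A. Higgins and M. Weidner (2026): ``Quantile Methods in Large
Panels with Fixed Effects,'' arXiv:2610.38665.
\item Bils, M. and P. J. Klenow (2004): ``Some Evidence on the Importance of
Sticky Prices,'' \emph{Journal of Political Economy}, 112, 947--985.
\item Calvo, G. A. (1983): ``Staggered Prices in a Utility-Maximizing
Framework,'' \emph{Journal of Monetary Economics}, 12, 383--398.
\item Chen, L. H. Y. and Q.-M. Shao (2004): ``Normal Approximation under Local
Dependence,'' \emph{Annals of Probability}, 32, 1985--2028.
\item Chiang, H. D., A. F. Galvao, C.-M. Wei and W. B. Wu (2026): ``Two-Way
Fixed-Effects Panel Quantile Regression,'' arXiv:2611.35144.
\item Chiang, H. D. and W. B. Wu (2026): ``Bias Correction and Inference for
Panel Quantile Regression,'' arXiv:2610.36443.
\item Dhaene, G. and K. Jochmans (2015): ``Split-Panel Jackknife Estimation of
Fixed-Effect Models,'' \emph{Review of Economic Studies}, 82, 991--1030.
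\item Galvao, A. F., J. Gu and S. Volgushev (2020): ``On the Unbiased Asymptotic
Normality of Quantile Regression with Fixed Effects,'' \emph{Journal of
Econometrics}, 218, 178--215.
\item Galvao, A. F. and K. Kato (2016): ``Smoothed Quantile Regression for Panel
Data,'' \emph{Journal of Econometrics}, 193, 92--112.
\item Hahn, J. and G. Kuersteiner (2011): ``Bias Reduction for Dynamic Nonlinear
Panel Models with Fixed Effects,'' \emph{Econometric Theory}, 27, 1152--1191.
\item Hahn, J. and W. Newey (2004): ``Jackknife and Analytical Bias Reduction for
Nonlinear Panel Models,'' \emph{Econometrica}, 72, 1295--1319.
\item Hjort, N. L. and D. Pollard (1993): ``Asymptotics for Minimisers of Convex
Processes,'' preprint, arXiv:1107.3806.
\item Kato, K., A. F. Galvao and G. V. Montes-Rojas (2012): ``Asymptotics for
Panel Quantile Regression Models with Individual Effects,'' \emph{Journal of
Econometrics}, 170, 76--91.
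\item Knight, K. and W. Fu (2000): ``Asymptotics for Lasso-Type Estimators,''
\emph{Annals of Statistics}, 28, 1356--1378.
\item Koenker, R. (2004): ``Quantile Regression for Longitudinal Data,''
\emph{Journal of Multivariate Analysis}, 91, 74--89.
\item Mattner, L. and B. Roos (2007): ``A Shorter Proof of Kanter's Bessel
Function Concentration Bound,'' \emph{Probability Theory and Related Fields},
139, 191--205.
\item McDonald, D. R. (1980): ``On Local Limit Theorem for Integer-Valued Random
Variables,'' \emph{Theory of Probability and Its Applications}, 24, 613--619.
\item Moreau, J.-J. (1965): ``Proximit\'e et dualit\'e dans un espace
hilbertien,'' \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93,
273--299.
\item Neyman, J. and E. L. Scott (1948): ``Consistent Estimates Based on
Partially Consistent Observations,'' \emph{Econometrica}, 16, 1--32.
\item Pollard, D. (1991): ``Asymptotics for Least Absolute Deviation Regression
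Estimators,'' \emph{Econometric Theory}, 7, 186--199.
\item R\"ollin, A. and N. Ross (2015): ``Local Limit Theorems via
Landau--Kolmogorov Inequalities,'' \emph{Bernoulli}, 21, 851--880.
\item Wu, W. B. and X. Shao (2004): ``Limit Theorems for Iterated Random
Functions,'' \emph{Journal of Applied Probability}, 41, 425--436.
\end{list}}

\end{document}
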